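\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Unc}{\mathcal{U}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Cell}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ER}{\exists\R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bdt}{\boldsymbol{\cdot}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\AAR}{AAR}

\begin{document}

\title[Robust LCPs with Decision-Dependent Uncertainty]
{Robust Linear Complementarity with Decision-Dependent Polyhedral
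Uncertainty: Affine Rules Are $\ER$-Complete, but MILPs Can Match Them}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study adjustable robust linear complementarity problems whose vector
is perturbed within a polytope, where the right-hand side of the polytope
depends affinely on the nominal solution. For a fixed polytope, Biefel
and Schmidt compute affine decision rules by a mixed-integer linear
problem (MILP), and they leave the decision-dependent case open. We show
that in this case the existence of an affine rule is complete for the
existential theory of the reals ($\ER$), even for positive semidefinite
matrices, two uncertain parameters, and arbitrarily weak dependence.
Nevertheless, there is an MILP of polynomial size that is feasible
whenever an affine rule exists and whose solutions always yield exact
robust solutions with a continuous piecewise affine rule. A linear
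program suffices if the matrix is positive semidefinite and the polytope
depends Minkowski-linearly on the decision. Finally, we consider products
of copies of any fixed family of full-dimensional polytopes controlled by
here-and-now variables. For positive semidefinite matrices, we determine
whether the affine problem is in P, NP-complete, or $\ER$-complete.
\end{abstract}

\keywords{Linear complementarity problems, adjustable robustness,
decision-dependent uncertainty, mixed-integer linear optimization,
existential theory of the reals}
\subjclass[2020]{90C33, 90C17, 90C11, 68Q17}

\maketitle

\section{Introduction}
\label{sec:introduction}

This paper is about robust linear complementarity problems (LCPs) in
which the decisions influence the uncertainty set. For
$M\in\R^{n\times n}$ and $q\in\R^n$, the nominal LCP asks for a vector
$z\ge0$ with $Mz+q\ge0$ and $z^\top(Mz+q)=0$, in short
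\[
  0\le z\perp Mz+q\ge0 .
\]
Its solution set is denoted by $\SOL(q,M)$. Linear and convex quadratic
programs, bimatrix games, and many market equilibrium models take this
form; see~\cite{CPS}.

Strictly robust and $\Gamma$-robust LCPs are studied in~\cite{XS}
and~\cite{KS}. Biefel et al.~\cite{BLRS} apply adjustable
robustness~\cite{BGGN} and look for an affinely adjustable robust (AAR)
solution, which is an affine function of the uncertain parameter that
solves the LCP in every scenario. Biefel and Schmidt~\cite{BS} treat the
case in which $q$ varies in a fixed polytope. They compute AAR solutions
by a mixed-integer linear problem (MILP), and by a linear program (LP) if
$M$ is positive semidefinite. In~\cite[Section~4.3]{BS}, they let the
right-hand side of the polytope depend on the nominal solution. They
observe that their model becomes quadratic and leave this case open.

Such a dependence is natural. For instance, the installed wind capacity
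determines the range of possible feed-in. In robust optimization,
decision-dependent sets are known to cause NP-hardness~\cite{NS};
see~\cite{PKGH} for a recent complexity study. Dualization leads to
bilinear terms, which can be linearized exactly if the influencing
decisions are binary~\cite{NS,Poss,ZF}. For continuous decisions, the
dependence can be substituted away if the set is an affine image of a
fixed set~\cite{ZKGGL}; see also~\cite{ZW}. This covers boxes, but it does
not cover a box with one additional budget constraint.

We treat continuous decisions and general polytopes that contain the
nominal scenario in their relative interior. Our contribution has three
parts.

First, the equivalence of AAR solutions and MILPs breaks down. Deciding
whether an AAR solution exists is $\ER$-complete, i.e., as hard as
deciding whether a system of polynomial equations has a real solution.
This holds for positive semidefinite $M$ and a polygon that moves
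arbitrarily little (Theorem~\ref{thm:plane}). No uncertain parameter
multiplies a decision in these instances, so the difficulty is created by
the affine rule itself.

Second, the difficulty disappears if the rule that is returned may be
piecewise affine. For every instance, we construct an MILP of polynomial
size that \emph{matches} affine rules: it is feasible whenever an AAR
solution exists, and each of its rational solutions yields an exact
robust solution (Theorem~\ref{thm:general}). More is true if the polytope
depends Minkowski-linearly on the decision, which includes all small
perturbations of a nondegenerate polytope. Then a linear
\emph{relaxation} of the quadratic constraints already produces only
robust solutions (Theorem~\ref{thm:lift}). For positive semidefinite $M$,
this gives a polynomial-time algorithm, and the algorithm applies to the
$\ER$-hard instances above.

Third, we determine when affine rules themselves remain tractable. Fix any
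family of full-dimensional polytopes controlled by here-and-now
variables, and let the uncertainty set be a product of copies of it. Then
AAR solutions are described by MILPs for all data if and only if the
family has finitely many members up to affine equivalence. For positive
semidefinite $M$, we obtain a trichotomy into polynomial, NP-complete, and
$\ER$-complete cases (Theorem~\ref{thm:classification}).

Our proofs use several known ideas. Affine rules in a lifted uncertainty
space appear in~\cite{CZ,GWK}. Our lifting replaces a scenario by an
affine function that assigns a scenario to every decision, and we are not
aware of an earlier use of it for general polyhedral sets. The resulting
constraints are those of the reformulation-linearization
technique~\cite{SA}. That technique has been applied to the adversary's
problem~\cite{AD}, where a relaxation is automatically safe. Here it
relaxes the constraints of the decision maker. The rounding argument in
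Theorem~\ref{thm:general} goes back to~\cite{FT,GLS}.

Section~\ref{sec:problem} defines the problem, Section~\ref{sec:main}
contains the theorems and their proofs, and Section~\ref{sec:remarks}
discusses consequences and limitations.

\section{Problem Statement}
\label{sec:problem}

All input data are rational. Let $M\in\R^{n\times n}$, $q\in\R^n$,
$T\in\R^{n\times k}$, and $N\in\R^{p\times n}$. We consider a family of
uncertainty sets
\[
  \Unc(t)=\{u\in\R^k:\Theta u\ge\zeta+\Psi t\},
  \qquad
  t\in\Par=\{t\in\R^p:Ht\ge\eta\},
\]
where $\Theta$ has $g$ rows and $H$ has $g'$ rows. Throughout the paper,
we assume that $\Par$ is a full-dimensional polytope and that
\begin{equation}
  \label{eq:standing}
  \Unc(t)\text{ is bounded and }0\in\relint\Unc(t)
  \quad\text{for all }t\in\Par .
\end{equation}
The linear hull of $\Unc(t)$ may change with $t$. We write
$[n]=\{1,\dots,n\}$, and subscripts select components, rows, and columns.
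The first $h$ variables are here-and-now variables.

A \emph{robust solution} consists of a nominal solution $r\in\R^n$ with
$t=Nr\in\Par$ and a rule $z\colon\Unc(t)\to\R^n$ with $z(0)=r$ such that
\[
  z_{[h]}(u)=r_{[h]},\qquad
  0\le z(u)\perp Mz(u)+q+Tu\ge0
  \qquad\text{for all }u\in\Unc(t).
\]
It is an \emph{AAR solution} if $z(u)=Du+r$ with $D_{[h],\bdt}=0$. This is
the model of~\cite[Section~4.3]{BS}, with the admissible range of the
dependence made explicit by $\Par$. We speak of \emph{here-and-now
dependence} if $N$ vanishes outside its first $h$ columns. Positive
semidefinite matrices need not be symmetric, so they include the
skew-symmetric ones.

The next observation is the argument behind~\cite[Theorem~1]{BS}.

\begin{lemma}
  \label{lem:pattern}
  Let $S$ be convex with $0\in\relint S$. Let $z,w\colon S\to\R^n_{\ge0}$
  be affine with $z(0)^\top w(0)=0$, and set $I=\{i:z_i(0)>0\}$. Then
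  $w_i\equiv0$ for $i\in I$ and $z_i\equiv0$ for $i\notin I$.
\end{lemma}
\begin{proof}
  For each $s\in S$, there is an $\varepsilon>0$ with
  $-\varepsilon s\in S$. Hence, a nonnegative affine function on $S$ that
  vanishes at $0$ also vanishes at $s$.
\end{proof}

By Lemma~\ref{lem:pattern} and LP duality, $(D,r)$ is an AAR solution if
and only if there are $A,C\in\R^{g\times n}_{\ge0}$ with
\begin{equation}
  \label{eq:quadratic}
  \begin{gathered}
    r\in\SOL(q,M),\qquad t=Nr\in\Par,\qquad D_{[h],\bdt}=0,\\
    A^\top\Theta=D,\qquad A^\top(\zeta+\Psi t)+r\ge0,\\
    C^\top\Theta=MD+T,\qquad C^\top(\zeta+\Psi t)+Mr+q\ge0 .
  \end{gathered}
\end{equation}
This is the quadratic model proposed in~\cite{BS}, except that the linear
hull is not needed. It shows that the existence of an AAR solution is a
problem in $\ER$, the class of problems that reduce in polynomial time to
the real solvability of polynomial equations and inequalities. This class
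contains NP.

We use two standard facts. First, consider linear constraints in binary
and continuous variables, some of which are required only if a given
binary variable has a given value. We call these \emph{implications}. For
fixed binary variables, a solvable system has a solution of polynomial
encoding length~\cite[Chapter~10]{Schrijver}. Hence, a big-$M$ constant
$b$ that is computable in polynomial time turns the system into an MILP.
This MILP is feasible if and only if the system is, and its solutions
solve the system.

Second, the point of a polyhedron $\{z:Fz\ge f+Bu\}$ closest to a given
point is a continuous piecewise affine function of $u$, wherever the
polyhedron is nonempty. Indeed, by the optimality conditions, the graph of
this function is a finite union of polyhedra. For rational data, it can be
evaluated in polynomial time by convex quadratic programming~\cite{KTK}.

\section{Main Results}
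\label{sec:main}

We start with the geometry of the family $\Unc$. Let
$\varphi(c,t)=\max\{c^\top u:u\in\Unc(t)\}$. By LP duality,
$\varphi(c,\cdot)$ is a minimum of finitely many affine functions on
$\Par$, so it is concave and continuous. The family is
\emph{Minkowski-linear} on a polytope $\Cell\subseteq\Par$ if
$\varphi(c,\cdot)$ is affine on $\Cell$ for every $c$. Equivalently,
\[
  \Unc(\lambda t+(1-\lambda)t')=\lambda\,\Unc(t)+(1-\lambda)\,\Unc(t')
  \quad\text{for all }t,t'\in\Cell,\ \lambda\in[0,1].
\]
A \emph{selection} on $\Cell$ is an affine map $\sigma\colon\R^p\to\R^k$
with $\sigma(t)\in\Unc(t)$ for all $t\in\Cell$. If $\Cell$ is not
mentioned, we mean $\Cell=\Par$. The next lemma is classical in
substance, cf.~\cite{McMullen}.

\begin{lemma}
  \label{lem:geometry}
  Let $\Cell\subseteq\Par$ be a full-dimensional rational polytope, and
  let $t^0$ be a rational point in its interior.
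  \begin{enumerate}
  \item[(a)] Let the family be Minkowski-linear on $\Cell$. For every
    vertex $v$ of $\Unc(t^0)$, with normal cone $\Nor_v$, there is a
    rational selection $\sigma_v$ on $\Cell$ with $\sigma_v(t^0)=v$ and
    \[
      \varphi(c,t)=c^\top\sigma_v(t)
      \quad\text{for all }c\in\Nor_v,\ t\in\Cell .
    \]
    For $t\in\Cell$, the points $\sigma_v(t)$ are exactly the vertices of
    $\Unc(t)$, possibly with repetitions.
  \item[(b)] The family is Minkowski-linear on $\Cell$ if and only if, for
    all $t\in\Cell$ and $u\in\Unc(t)$, there is a selection $\sigma$ on
    $\Cell$ with $\sigma(t)=u$.
  \item[(c)] The polytope $\Par$ is a finite union of full-dimensional
    rational polytopes, called \emph{cells}, on each of which the family
    is Minkowski-linear.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) For $t\in\Cell$, write $t^0=\lambda t+(1-\lambda)t'$ with
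  $t'\in\Cell$ and $\lambda\in(0,1)$. Then
  $\varphi(\cdot,t^0)=\lambda\varphi(\cdot,t)+(1-\lambda)\varphi(\cdot,t')$.
  The left-hand side is linear on $\Nor_v$ and both summands are convex,
  so both are linear on $\Nor_v$. As $\Nor_v$ is full-dimensional, there
  is a unique vector $\sigma_v(t)$ with $\varphi(c,t)=c^\top\sigma_v(t)$
  on $\Nor_v$, and it is affine in $t$.

  For $c$ in the interior of $\Nor_v$, this vector is the gradient of
  $\varphi(\cdot,t)$ at $c$. It is therefore the unique maximizer of
  $c^\top u$ over $\Unc(t)$ and thus a vertex. In particular, it is
  rational for rational $t$. The cones $\Nor_v$ cover $\R^k$, so
  $\Unc(t)$ and the convex hull of the points $\sigma_v(t)$ have the same
  support function.

  (b) Necessity follows from (a) by taking convex combinations of the
  $\sigma_v$. Conversely, the condition gives
  $\varphi(c,t)=\sup_\sigma c^\top\sigma(t)$ on $\Cell$. Hence,
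  $\varphi(c,\cdot)$ is convex as well as concave.

  (c) For each set $J$ of $k$ linearly independent rows of $\Theta$, let
  $\sigma_J(t)=\Theta_{J,\bdt}^{-1}(\zeta+\Psi t)_J$. The slack of each
  row at $\sigma_J(t)$ is affine in $t$. Cut $\Par$ along the zero sets
  of all nonconstant slacks. In the interior of each resulting
  full-dimensional polytope, the collection of bases $J$ with
  $\sigma_J(t)\in\Unc(t)$ is constant. There, $\varphi(c,\cdot)$ is the
  maximum of the corresponding functions $c^\top\sigma_J(\cdot)$. So it is
  convex and hence affine, and this extends to the boundary by continuity.
\end{proof}

By the proof of (c), the family is Minkowski-linear if its feasible bases
do not change. This is the case if every vertex of some $\Unc(t^0)$ has
exactly $k$ active rows and $\Par$ is a sufficiently small neighborhood
of~$t^0$.

\subsection{Matching Affine Rules by MILPs}

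Our first theorem relaxes~\eqref{eq:quadratic} by replacing the products
$t_lD$, $t_lA$, and $t_lC$ with new variables. One would expect this to
give only a necessary condition for robustness. It turns out that every
feasible point is robust.

\begin{theorem}
  \label{thm:lift}
  Let the family be Minkowski-linear, let $b$ be sufficiently large, and
  set $t_0=1$. Consider the MILP in $x\in\{0,1\}^n$, $r\in\R^n$,
  $t\in\R^p$, $D^l\in\R^{n\times k}$, and $A^l,C^l\in\R^{g\times n}$,
  $l=0,\dots,p$, given by
  \begin{subequations}
    \label{eq:MILP}
    \begin{align}
      &0\le r\le bx,\qquad 0\le Mr+q\le b(\one-x),
        \label{eq:MILP-nominal}\\
      &t=Nr,\qquad Ht\ge\eta,\qquad A^0\ge0,\qquad C^0\ge0,\\
      &D^l_{[h],\bdt}=0,\quad (A^l)^\top\Theta=D^l,\quad
        (C^l)^\top\Theta=MD^l+t_lT,\quad l=0,\dots,p,
        \label{eq:MILP-dual}\\
      &(A^0)^\top\zeta+\sum_{l=1}^p(A^l)^\top\Psi_{\bdt,l}+r\ge0,
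        \label{eq:MILP-A}\\
      &(C^0)^\top\zeta+\sum_{l=1}^p(C^l)^\top\Psi_{\bdt,l}+Mr+q\ge0,
        \label{eq:MILP-C}\\
      &\sum_{l=1}^pH_{j,l}A^l\ge\eta_jA^0,\qquad
        \sum_{l=1}^pH_{j,l}C^l\ge\eta_jC^0,\qquad j\in[g'].
        \label{eq:MILP-RLT}
    \end{align}
  \end{subequations}
  \begin{enumerate}
  \item[(a)] If an AAR solution exists, then \eqref{eq:MILP} is feasible.
  \item[(b)] Every solution of \eqref{eq:MILP} yields a robust solution
    with nominal solution $r$ and a continuous piecewise affine rule. For
    a rational solution and rational $u$, the rule can be evaluated in
    polynomial time.
  \item[(c)] If $M$ is positive semidefinite, then (a) and (b) hold for an
    LP that can be constructed in polynomial time. The nominal solution of
    every AAR solution extends to a feasible point of this LP.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) Take a solution of \eqref{eq:quadratic} and set $D^l=t_lD$,
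  $A^l=t_lA$, and $C^l=t_lC$. Let $x_i=1$ if and only if $r_i>0$. All
  constraints other than \eqref{eq:MILP-nominal} then hold. The latter is
  the big-$M$ form of the implications $x_i=0\Rightarrow r_i=0$ and
  $x_i=1\Rightarrow(Mr+q)_i=0$, so $b$ can be chosen as in
  Section~\ref{sec:problem}.

  (b) We identify an affine map
  $\sigma(\tau)=\sigma^0+\sum_{l=1}^p\tau_l\sigma^l$ with
  $(\sigma^0,\dots,\sigma^p)\in(\R^k)^{p+1}$ and let $\Sigma$ be the set of
  all selections. This set does not depend on any decision. It is a
  polyhedron, because it suffices to require $\sigma(\tau)\in\Unc(\tau)$
  at the vertices $\tau$ of $\Par$. Applying \eqref{eq:standing} at these
  vertices, we find for each $\sigma\in\Sigma$ an $\varepsilon>0$ with
  $-\varepsilon\sigma\in\Sigma$. Thus, $0\in\relint\Sigma$.

  Given a solution of \eqref{eq:MILP}, define the affine functions
  \begin{align*}
    \hat z(\sigma)&=r+\sum_{l=0}^pD^l\sigma^l,\\
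    \hat w(\sigma)&=M\hat z(\sigma)+q+T\sigma(t)
      =Mr+q+\sum_{l=0}^p(MD^l+t_lT)\sigma^l .
  \end{align*}
  We claim that both are nonnegative on $\Sigma$. By \eqref{eq:MILP-dual}
  and \eqref{eq:MILP-A},
  \begin{equation}
    \label{eq:bracket}
    \hat z_i(\sigma)\ge\sum_{j=1}^g
    \Big[A^0_{j,i}(\Theta\sigma^0-\zeta)_j
    +\sum_{l=1}^pA^l_{j,i}(\Theta\sigma^l-\Psi_{\bdt,l})_j\Big].
  \end{equation}
  Fix $i$ and $j$, and let $a=(A^1_{j,i},\dots,A^p_{j,i})^\top$.
  Constraint~\eqref{eq:MILP-RLT} gives $Ha\ge A^0_{j,i}\,\eta$. If
  $A^0_{j,i}=0$, then $a=0$ because $\Par$ is bounded, and the $j$th
  bracket in \eqref{eq:bracket} vanishes. Otherwise,
  $\tau=a/A^0_{j,i}$ lies in $\Par$, and the bracket equals
  \[
    A^0_{j,i}\,\big(\Theta\sigma(\tau)-\zeta-\Psi\tau\big)_j\ge0 .
  \]
  Hence, $\hat z\ge0$ on $\Sigma$. The same argument with $C^l$ and
  \eqref{eq:MILP-C} gives $\hat w\ge0$. By \eqref{eq:MILP-nominal}, we have
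  $\hat z(0)^\top\hat w(0)=0$, so Lemma~\ref{lem:pattern} yields
  \begin{equation}
    \label{eq:lifted}
    0\le\hat z(\sigma)\perp M\hat z(\sigma)+q+T\sigma(t)\ge0
    \quad\text{for all }\sigma\in\Sigma .
  \end{equation}

  For $u\in\Unc(t)$, the set $\{\sigma\in\Sigma:\sigma(t)=u\}$ is nonempty
  by Lemma~\ref{lem:geometry}(b). Let $\sigma[u]$ be its element of least
  Euclidean norm. This is a continuous piecewise affine function of $u$
  with $\sigma[0]=0$. The rule $z(u)=\hat z(\sigma[u])$ satisfies $z(0)=r$
  and $z_{[h]}\equiv r_{[h]}$, and it is robust by \eqref{eq:lifted}.

  By LP duality, $\sigma\in\Sigma$ holds if and only if there is a matrix
  $Y\ge0$ with $YH=\Theta(\sigma^1,\dots,\sigma^p)-\Psi$ and
  $Y\eta+\Theta\sigma^0\ge\zeta$. Thus, $\sigma[u]$ is computed by a convex
  quadratic program of polynomial size.

  (c) One can find some $\bar z\in\SOL(q,M)$, or show that none exists, in
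  polynomial time~\cite{KTK}. In the second case, there is no robust
  solution. In the first case, \cite[Theorem~3.1.7]{CPS} states that
  $\SOL(q,M)$ consists of all $r\ge0$ with
  \[
    Mr+q\ge0,\qquad q^\top(r-\bar z)=0,\qquad(M+M^\top)(r-\bar z)=0 .
  \]
  We use these constraints instead of \eqref{eq:MILP-nominal}. The proofs
  of (a) and (b) then apply unchanged.
\end{proof}

The second theorem needs no assumption beyond those of
Section~\ref{sec:problem}. We round the right-hand side of the uncertainty
set to a grid and then remove the resulting error completely.

\begin{theorem}
  \label{thm:general}
  For every instance, one can construct in polynomial time an MILP with
  the following properties. It is feasible if an AAR solution exists. From
  any of its rational solutions, one can compute in polynomial time the
  rational nominal solution of a robust solution whose rule is continuous,
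  piecewise affine, and evaluable in polynomial time at rational points.
\end{theorem}
\begin{proof}
  For $I\subseteq[n]$, let $Z_I(r,u)$ be the set of all $z$ such that,
  with $w=Mz+q+Tu$,
  \[
    z\ge0,\quad w\ge0,\quad z_{[n]\setminus I}\le0,\quad w_I\le0,\quad
    z_{[h]}=r_{[h]} .
  \]
  Every such $z$ solves the LCP in scenario $u$. We write these
  constraints as $Fz\ge f+Gr+Bu$, suppressing the dependence on $I$. For
  $s\in\R^g_{\ge0}$, the set $V(s)=\{u:\Theta u\ge-s\}$ is a polytope
  containing $0$. Let $s(r)=-(\zeta+\Psi Nr)$. If $Nr\in\Par$, then
  $s(r)\ge0$ and $\Unc(Nr)=V(s(r))$.

  \emph{Step 1: Robustness as a condition on linear inequalities.}
  Let $\lambda$ range over the vertices of
  $\{\lambda\ge0:F^\top\lambda=0,\ \one^\top\lambda=1\}$. For given
  $\lambda$, let $a$ range over the vertices of
  $\{a\ge0:\Theta^\top a=-B^\top\lambda\}$. By Farkas' lemma,
  $Z_I(r,u)\ne\emptyset$ if and only if $\lambda^\top(f+Gr+Bu)\le0$ for
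  all $\lambda$. By LP duality,
  $\max_{u\in V(s)}\lambda^\top Bu=\min_aa^\top s$. Hence, for $s\ge0$, the
  set $Z_I(r,u)$ is nonempty for all $u\in V(s)$ if and only if
  \begin{equation}
    \label{eq:forall-exists}
    \text{for every $\lambda$, there is an $a$ with }\
    \lambda^\top(f+Gr)+a^\top s\le0 .
  \end{equation}

  Consider, for all $I$, $\lambda$, and $a$, the following inequalities
  in~$r$:
  \begin{equation}
    \label{eq:inequalities}
    \lambda^\top(f+Gr)+a^\top s(r)\le0,\qquad
    HNr\ge\eta,\qquad Fr\ge f+Gr .
  \end{equation}
  By Cramer's rule, all $\lambda$ and $a$ have polynomially bounded
  encoding length. We can therefore compute an integer $\Delta\ge1$ of
  polynomial encoding length with the following property. Each single
  inequality in \eqref{eq:inequalities}, multiplied by a suitable
  $\kappa>0$, reads $c^\top r\le\gamma$ with $c\in\Z^n$, $\gamma\in\Z$, and
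  $\|c\|_1\le\Delta$. For inequalities of the first type, we also have
  $\kappa\|a\|_1\le\Delta$. Set
  \[
    Q=2^{n^2}(3\Delta)^n,\qquad\delta=\frac1{3\Delta Q}.
  \]

  \emph{Step 2: The MILP.}
  We look for $I$, $\tilde r$, $D$, and $\tilde s\in\delta\Z^g$ with
  \begin{equation}
    \label{eq:grid}
    \begin{gathered}
      N\tilde r\in\Par,\qquad
      0\le\tilde s\le s(\tilde r)\le\tilde s+\delta\one,\\
      Du+\tilde r\in Z_I(\tilde r,u)\quad\text{for all }u\in V(\tilde s).
    \end{gathered}
  \end{equation}
  Row $j$ of the last condition holds if and only if there is a $\mu\ge0$
  with
  \[
    \mu^\top\Theta=(FD-B)_{j,\bdt},\qquad
    (F\tilde r-f-G\tilde r)_j\ge\mu^\top\tilde s .
  \]
  We encode $I$ by $n$ binary variables that switch the corresponding rows
  on. As $\Par$ is bounded, $\tilde s/\delta$ can be written with
  polynomially many binary digits. The product of a digit and a component
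  of $\mu$ is a new variable defined by two implications. Thus,
  \eqref{eq:grid} becomes an MILP of polynomial size.

  Given an AAR solution $(D,r)$, take $\tilde r=r$, take $I$ from
  Lemma~\ref{lem:pattern}, and round $s(r)$ down to $\tilde s$. Then
  $V(\tilde s)\subseteq\Unc(Nr)$, so \eqref{eq:grid} holds and the MILP is
  feasible.

  \emph{Step 3: Rounding.}
  Take a rational solution of \eqref{eq:grid}. For rational
  $\tilde r\in\R^n$ and $\varepsilon\in(0,1)$, the algorithm of~\cite{LLL}
  finds in polynomial time $\pi\in\Z^n$ and $\nu\in\Z$ with
  $\|\nu\tilde r-\pi\|_\infty\le\varepsilon$ and
  $1\le\nu\le2^{n(n+1)/4}\varepsilon^{-n}$. We choose
  $\varepsilon=1/(3\Delta)$, so that $\nu\le Q$, and set $r=\pi/\nu$.

  Let $c^\top r\le\gamma$ be one of the scaled inequalities from Step~1,
  and suppose that $c^\top\tilde r\le\gamma+\Delta\delta$. Then
  \[
    c^\top\pi-\nu\gamma
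    =c^\top(\pi-\nu\tilde r)+\nu(c^\top\tilde r-\gamma)
    \le\tfrac13+Q\Delta\delta<1 .
  \]
  The left-hand side is an integer, so $r$ satisfies the inequality
  exactly.

  The point $\tilde r$ satisfies the last two groups in
  \eqref{eq:inequalities}, because $0\in V(\tilde s)$. Hence, $Nr\in\Par$
  and $r\in Z_I(r,0)$. Moreover, \eqref{eq:forall-exists} holds for
  $(\tilde r,\tilde s)$. So for every $\lambda$, there is an $a$ with
  $\lambda^\top(f+G\tilde r)+a^\top s(\tilde r)\le\delta\|a\|_1$. After
  scaling, this violation is at most $\Delta\delta$, and therefore
  $\lambda^\top(f+Gr)+a^\top s(r)\le0$. Thus, \eqref{eq:forall-exists}
  holds for $(r,s(r))$, and $Z_I(r,u)\ne\emptyset$ for all
  $u\in\Unc(Nr)$. Let $z(u)$ be the point of $Z_I(r,u)$ closest to $r$.
  Then $z(0)=r$, and this rule has all the stated properties.
\end{proof}

\subsection{The Complexity of Affine Rules}

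We now show that the rules in Theorems~\ref{thm:lift}
and~\ref{thm:general} cannot in general be required to be affine. Our
constructions use systems of linear inequalities
\begin{equation}
  \label{eq:system}
  G\xi+Fy(u)+Bu\ge f\quad\text{for all }u\in\Unc(t),
\end{equation}
with arbitrary rational $G,F,B,f$. Here, $\xi$ is a vector of here-and-now
variables that contains $t$ as a subvector, and $y$ is adjustable. We call
$\xi$ \emph{affinely feasible} if $t\in\Par$ and \eqref{eq:system} holds
for some affine~$y$.

\begin{lemma}
  \label{lem:system}
  From \eqref{eq:system}, one can construct in polynomial time an instance
  with skew-symmetric $M$ and here-and-now dependence, together with a
  rational linear map $r\mapsto\xi$. This map sends the nominal solutions
  of AAR solutions onto the affinely feasible vectors. Every robust
  solution yields, by a linear map, a solution $(\xi,y)$ of
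  \eqref{eq:system} with $t\in\Par$.
\end{lemma}
\begin{proof}
  Use the variables $z=(\xi^+,\xi^-,y^+,y^-,\mu)$, of which $\xi^\pm$ are
  here-and-now. With $E=(G,-G,F,-F)$, set
  \[
    M=\begin{bmatrix}0&-E^\top\\E&0\end{bmatrix},\qquad
    q=\begin{pmatrix}0\\-f\end{pmatrix},\qquad
    T=\begin{bmatrix}0\\B\end{bmatrix},
  \]
  and let $N$ extract $t$ from $\xi=\xi^+-\xi^-$. The second block of
  $Mz+q+Tu\ge0$ is \eqref{eq:system} for $y=y^+-y^-$. Conversely, let $\xi$
  be affinely feasible with rule $y$. Split $\xi$ into its positive and
  negative parts, let $y^-$ be a large constant vector, and set
  $y^+=y+y^-$ and $\mu=0$. As $\Unc(t)$ is bounded, this is an AAR
  solution.
\end{proof}

The key to hardness is that linear inequalities can read off the value of
an affine rule at a moving vertex.

\begin{lemma}
  \label{lem:read}
  In the situation of Lemma~\ref{lem:geometry}(a), let $\Nor_v$ contain
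  the Euclidean ball of radius $\Lambda$ around $c$. Let $t\in\Cell$,
  $a\in\R$, and let $y\colon\R^k\to\R$ be affine. If
  \begin{equation}
    \label{eq:read}
    |y(u)-a|\le c^\top(\sigma_v(t)-u)\quad\text{for all }u\in\Unc(t),
  \end{equation}
  then $y(\sigma_v(t))=a$. The converse holds if
  $\|\nabla y\|_2\le\Lambda$.
\end{lemma}
\begin{proof}
  For the first claim, insert $u=\sigma_v(t)$. For the second, we have
  $c\pm\nabla y\in\Nor_v$ and thus
  $(c\pm\nabla y)^\top(\sigma_v(t)-u)\ge0$ on $\Unc(t)$. If
  $y(\sigma_v(t))=a$, this is \eqref{eq:read}.
\end{proof}

Condition~\eqref{eq:read} consists of two inequalities that are linear in
$(y,a,t,u)$, so it may be used in \eqref{eq:system}. A suitable rational
$c$ exists for every $\Lambda$, since $\Nor_v$ is a full-dimensional cone.

Now fix one family $\Unc$, which describes one source of uncertainty. An
instance of $\AAR(\Unc)$ consists of a number $m$ and data $(q,M,T,N,h)$
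with here-and-now dependence for the family
\[
  \Unc(t^{(1)})\times\dots\times\Unc(t^{(m)}),\qquad
  (t^{(1)},\dots,t^{(m)})\in\Par^m .
\]
The question is whether an AAR solution exists. Two polytopes have the
same \emph{shape} if an invertible affine map takes one to the other.

\begin{theorem}
  \label{thm:classification}
  Fix a family $\Unc$ in which all sets $\Unc(t)$, $t\in\Par$, are
  full-dimensional.
  \begin{enumerate}
  \item[(a)] Suppose that the family has finitely many shapes. Then, for
    every instance of $\AAR(\Unc)$, one can construct in polynomial time
    an MILP that is feasible if and only if an AAR solution exists and
    whose solutions yield AAR solutions. For positive semidefinite $M$,
    the problem $\AAR(\Unc)$ is in P if the family is Minkowski-linear and
    is NP-complete otherwise.
  \item[(b)] Suppose that the family has infinitely many shapes. Then
    $\AAR(\Unc)$ is $\ER$-complete, even for skew-symmetric $M$. Moreover,
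    let $S$ be any compact set defined by finitely many nonstrict
    polynomial inequalities with rational coefficients. Then, for some
    instance with skew-symmetric $M$, the set $S$ is a rational linear
    image of the set of nominal solutions of AAR solutions.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \emph{Step 1: Rigid cells.}
  Cover $\Par$ by cells as in Lemma~\ref{lem:geometry}(c). If the family is
  Minkowski-linear, let $\Par$ be the only cell. For each cell $\Cell$, fix
  $t^0$ and the selections $\sigma_v$ of Lemma~\ref{lem:geometry}(a).
  Choose affinely independent vertices $v_0,\dots,v_k$ of $\Unc(t^0)$. On a
  small ball around $t^0$ inside $\Cell$, the points $\sigma_{v_i}(t)$
  remain affinely independent. There, we have
  \begin{equation}
    \label{eq:barycentric}
    \sigma_v(t)=\sum_{i=0}^k\beta_{v,i}(t)\,\sigma_{v_i}(t),\qquad
    \sum_{i=0}^k\beta_{v,i}(t)=1,
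  \end{equation}
  with unique continuous functions $\beta_{v,i}$. Call the cell
  \emph{rigid} if all of them are constant.

  On a rigid cell, \eqref{eq:barycentric} is an identity of affine maps and
  holds for all $t$. As $\Unc(t)$ is full-dimensional, the points
  $\sigma_{v_i}(t)$ are then affinely independent for all $t\in\Cell$, and
  all these $\Unc(t)$ have the same shape. On a nonrigid cell, some
  $\beta_{v,i}$ takes infinitely many values. Barycentric coordinates are
  affine invariants, and the vertices of one polytope give only finitely
  many of them. Hence, the family has finitely many shapes if and only if
  all cells are rigid.

  \emph{Step 2: The MILP if all cells are rigid.}
  Write an affine rule as $z(u)=z^0+\sum_{j=1}^mz^j(u^{(j)})$, where $z^0$
  is constant and each $z^j$ is affine with $z^j_{[h]}=0$. Then
  $Nr=Nz^0$. For each $j$, binary variables select a cell that contains
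  $t^{(j)}$, and variables $z^{j,v}$ stand for $z^j(\sigma_v(t^{(j)}))$.
  These values come from an affine map if and only if
  $z^{j,v}=\sum_i\beta_{v,i}z^{j,v_i}$ for all $v$, which is a linear
  condition.

  Let $T^j$ be the block of $T$ belonging to $u^{(j)}$. At the vertex $v$,
  factor $j$ contributes $Mz^{j,v}+T^j\sigma_v(t^{(j)})$ to $w=Mz+q+Tu$,
  which is affine in the variables. By Lemma~\ref{lem:pattern}, the rule is
  robust if and only if $z,w\ge0$ on the uncertainty set and, for each $i$,
  one of $z_i\le0$ and $w_i\le0$ holds on the whole set. A binary variable
  selects the alternative. The minimum and the maximum of $z_i$ or $w_i$
  split into sums over the factors, and each summand is attained at a
  vertex. We bound each summand by an auxiliary variable. This gives a
  system of implications of polynomial size and thus the MILP. In
  particular, $\AAR(\Unc)$ is in NP.

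  \emph{Step 3: The polynomial case.}
  Let the family be Minkowski-linear, let $\Par$ be rigid, and let $M$ be
  positive semidefinite. The product family is Minkowski-linear as well,
  and we solve the LP of Theorem~\ref{thm:lift}(c). If it is infeasible,
  there is no AAR solution. Otherwise, it gives $t$ and an affine map
  $\hat z$ satisfying \eqref{eq:lifted}.

  For factor $j$, let $\alpha_i(u^{(j)})$ be the barycentric coordinates of
  $u^{(j)}$ with respect to the points $\sigma_{v_i}(t^{(j)})$. By
  rigidity, the affine map
  $u^{(j)}\mapsto\sum_i\alpha_i(u^{(j)})\sigma_{v_i}$ sends each vertex
  $\sigma_v(t^{(j)})$ to the selection $\sigma_v$. It therefore sends each
  $u^{(j)}\in\Unc(t^{(j)})$ to a selection with value $u^{(j)}$ at
  $t^{(j)}$. Combining the factors, we obtain a selection of the product
  family that is affine in $u$ and has value $u$ at $t$. Composing with
  $\hat z$ gives an affine rule that solves the LCP in every scenario. Its
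  here-and-now part, and hence $t$, is that of the LP solution. So it is an
  AAR solution.

  \emph{Step 4: NP-hardness without Minkowski-linearity.}
  Let the family not be Minkowski-linear. By continuity, there are rational
  $c$ and $t',t''\in\Par$ such that the concave function
  $\psi(\tau)=\varphi(c,t'+\tau(t''-t'))$ is not affine on $[0,1]$. It then
  lies strictly above its chord on $(0,1)$. For $t=t'+\tau(t''-t')$ with
  $\tau\in[0,1]$, the constraint
  \[
    c^\top u\le(1-\tau)\psi(0)+\tau\psi(1)\quad\text{for all }u\in\Unc(t)
  \]
  thus holds if and only if $\tau\in\{0,1\}$. With one factor per variable,
  every linear system in binary variables becomes a system
  \eqref{eq:system} without adjustable variables. Lemma~\ref{lem:system}
  gives NP-hardness, which completes the proof of~(a).

  \emph{Step 5: Multiplication on a nonrigid cell.}
  After renumbering, some $\beta_{v,0}$ is not constant. Choose a rational
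  $t^1$ in the ball of Step~1 with $\beta_{v,0}(t^1)\ne\beta_{v,0}(t^0)$.
  We restrict the parameter of a factor to $t=t^0+\tau(t^1-t^0)$, with a
  here-and-now variable $\tau\in[0,1]$, and write
  $\beta(\tau)=\beta_{v,0}(t)$. Let $\ell_\tau$ be the affine function on
  $\R^k$ that equals $1$ at $\sigma_{v_0}(t)$ and $0$ at
  $\sigma_{v_1}(t),\dots,\sigma_{v_k}(t)$. Then
  $\ell_\tau(\sigma_v(t))=\beta(\tau)$. Given a rational $R\ge1$, choose
  $\Lambda\ge R\max_{\tau\in[0,1]}\|\nabla\ell_\tau\|_2$.

  Let $a$ and $a'$ be affine expressions in the here-and-now variables with
  $|a|\le R$. For a new adjustable variable $y$, we impose the constraints
  \eqref{eq:read} that prescribe
  \[
    y(\sigma_{v_0}(t))=a,\qquad
    y(\sigma_{v_i}(t))=0\ \ (i\in[k]),\qquad
    y(\sigma_v(t))=a' .
  \]
  Suppose that an affine $y$ satisfies them, and fix the scenarios of all
  other factors at $0$. Then $y=a\ell_\tau$, and hence
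  \begin{equation}
    \label{eq:product}
    a'=\beta(\tau)\,a .
  \end{equation}
  Conversely, if \eqref{eq:product} holds, then $y=a\ell_\tau$ is feasible
  by Lemma~\ref{lem:read}. So we can impose \eqref{eq:product}, and we can
  do so several times with the same $\tau$.

  Let $s\mapsto\alpha s+\gamma$ map $-R$ to $\beta(0)$ and $R$ to
  $\beta(1)$. Then $\alpha\ne0$ and $\gamma$ are rational. For variables
  $\xi_1,\xi_2,\xi_3\in[-R,R]$, impose
  \begin{equation}
    \label{eq:two-products}
    \alpha\xi_1+\gamma=\beta(\tau)\cdot1,\qquad
    \alpha\xi_3+\gamma\xi_2=\beta(\tau)\,\xi_2 .
  \end{equation}
  By the intermediate value theorem, the first equation always has a
  solution $\tau\in[0,1]$. Given the first equation, the second is
  equivalent to $\xi_3=\xi_1\xi_2$. Using one factor per product, we can
  thus express any system of linear constraints and product equations in
  variables from $[-R,R]$.

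  Deciding whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$,
  and $\xi_i\xi_j=1$ have a common solution with all variables in
  $[1/2,2]$ is $\ER$-complete~\cite{AAM}. For $R=2$, all constants above
  depend only on the fixed family, so Lemma~\ref{lem:system} yields a
  polynomial reduction. Membership in $\ER$ follows from
  \eqref{eq:quadratic}. Finally, given $S$, build all monomials in its
  description by successive products. Choose $R$ so large that all
  variables involved are bounded by $R$ on $S$. The inequalities defining
  $S$ are linear in these variables, which proves the last claim.
\end{proof}

\begin{remark}
  \label{rem:noMILP}
  In case (b), take $S=\{\sqrt2\}$. Then AAR solutions exist, but none is
  rational. If $S$ is a circle, then it is not a countable union of convex
  sets. The nominal solutions of AAR solutions then admit no mixed-integer
  linear or mixed-integer convex formulation of any finite size. Neither
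  conclusion needs a complexity assumption.
\end{remark}

\begin{example}
  \label{ex:three}
  Full-dimensional boxes whose bounds are affine in $t$ have one shape and
  are Minkowski-linear. The intervals $[-1,\min\{t_1,t_2\}]$,
  $t\in[1,2]^2$, have one shape but are not Minkowski-linear. The budgeted
  sets
  \[
    \Unc(t)=\{u\in[-1,1]^2:u_1+u_2\le t\},\qquad t\in[1,2],
  \]
  are Minkowski-linear and have infinitely many shapes, because three
  vertices stay fixed while the vertex $(1,t-1)$ moves. For positive
  semidefinite $M$, the problem $\AAR(\Unc)$ is therefore in P,
  NP-complete, and $\ER$-complete, respectively.
\end{example}

Theorem~\ref{thm:classification} uses many uncertain parameters. If the
family is part of the input, two are enough.

\begin{theorem}
  \label{thm:plane}
  Fix a rational $\varepsilon\in(0,1/2]$. Deciding whether an AAR solution
  exists is $\ER$-complete, even if $k=2$, $M$ is skew-symmetric, the
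  dependence is here-and-now, and the family is Minkowski-linear on
  $\Par=[0,1]^p$ with
  \[
    \Unc(0)\subseteq\Unc(t)\subseteq(1+\varepsilon)\,\Unc(0)
    \quad\text{for all }t\in\Par .
  \]
\end{theorem}
\begin{proof}
  Take an instance of the problem from~\cite{AAM} with $p\ge1$ product
  equations. Let $\Unc(0)$ be the polygon with vertices $(j,j^2-1)$ for
  $j=-p-1,\dots,p+1$. It is given by $u_2\le(p+1)^2-1$ and
  \[
    u_2-(2j+1)u_1\ge-j(j+1)-1,\qquad j=-p-1,\dots,p,
  \]
  and it contains $0$ in its interior. To obtain $\Unc(t)$, subtract
  $\varepsilon t_i$ from the right-hand side with index $j_i=2i-p-2$, for
  each $i\in[p]$. As $j(j+1)+1\ge1$, the stated inclusions hold.

  The shifted edges are pairwise nonadjacent. The endpoints of edge $j_i$
  move to the abscissas $j_i+\varepsilon t_i/2$ and
  $j_i+1-\varepsilon t_i/2$. The three vertices with abscissas $-p-1$, $p$,
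  and $p+1$ stay fixed. Hence, the order of the vertices and their normal
  cones do not change, and every vertex is affine in $t$. By
  Lemma~\ref{lem:geometry}(b), the family is Minkowski-linear.

  Let $|a|\le2$. For a new adjustable variable $y$, use \eqref{eq:read}
  with $\Lambda=2$ to prescribe the value $au_1$ at each of the three fixed
  vertices $u$, and the value $a'$ at the left endpoint of edge $j_i$. The
  fixed vertices are affinely independent, which forces $y(u)=au_1$. By
  Lemma~\ref{lem:read}, the constraints are satisfiable if and only if
  $a'=(j_i+\varepsilon t_i/2)\,a$. This is \eqref{eq:product} with
  $\tau=t_i$ and $\beta(\tau)=j_i+\varepsilon\tau/2$. So
  \eqref{eq:two-products} expresses the $i$th product equation.

  It remains to find vectors $c$ of polynomial size for \eqref{eq:read}.
  The normal cone at a vertex is spanned by two integer edge normals
  $n^1,n^2$ of length at most $2p+2$. By Cramer's rule, a vector of length
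  at most $2$ has coordinates of absolute value at most $4p+4$ in this
  basis. Thus, $c=(4p+4)(n^1+n^2)$ is suitable. Lemma~\ref{lem:system}
  completes the reduction, and \eqref{eq:quadratic} gives membership
  in~$\ER$.
\end{proof}

Theorem~\ref{thm:lift}(c) applies to all of these instances. Whenever one
of them has an AAR solution, we find an exact robust solution in
polynomial time. The algorithm does not tell us whether an affine one
exists.

\section{Remarks and Extensions}
\label{sec:remarks}

We close with consequences of our theorems and with their limits.

\subsection{Positive Semidefinite Matrices}

Consider the task of either returning a robust solution or correctly
reporting that no AAR solution exists. For this task, the number of shapes
is irrelevant, and Minkowski-linearity alone marks the border of
tractability.

\begin{corollary}
  Fix a family as in Theorem~\ref{thm:classification}. On the instances of
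  $\AAR(\Unc)$ with positive semidefinite $M$, this task is solvable in
  polynomial time if the family is Minkowski-linear, and it is NP-hard
  otherwise.
\end{corollary}
\begin{proof}
  The first claim is Theorem~\ref{thm:lift}(c). Step~4 in the proof of
  Theorem~\ref{thm:classification} does not use the number of shapes, and
  its systems have no adjustable variables. By Lemma~\ref{lem:system}, its
  instances have a robust solution if and only if they have an AAR
  solution.
\end{proof}

\subsection{Decision-Dependent Budgets}

Let $\Unc(t)=\{u\in[-1,1]^k:\one^\top u\le t\}$ with $k\ge2$ and
$t\in[1,k]$. The greedy solution of the continuous knapsack problem shows
that $\varphi(c,\cdot)$ is affine between consecutive integers. We can
therefore apply Theorem~\ref{thm:lift} on each of these intervals. For
positive semidefinite $M$, affine rules are matched by solving $k-1$ LPs.

\subsection{Two-Stage Robust Linear Optimization}

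System~\eqref{eq:system} is the constraint system of a two-stage robust LP
with fixed recourse and uncertain right-hand side. Our hardness proofs are
carried out for such systems, so they apply to their affinely adjustable
counterparts. Lemma~\ref{lem:system} and Theorem~\ref{thm:lift}(c) give the
positive result.

\begin{corollary}
  For a system \eqref{eq:system} with a Minkowski-linear family, one can
  construct in polynomial time a linear extended formulation of a
  polyhedron $X$ with two properties. It contains every affinely feasible
  $\xi$, and every $\xi\in X$ satisfies $t\in\Par$ and \eqref{eq:system}
  with a continuous piecewise affine $y$.
\end{corollary}

A bound on the worst-case cost can be taken as a component of $\xi$.
Minimizing it over $X$ gives a value that is at least as good as that of
every affine policy.

\subsection{Dependence on Adjustable Variables}

Theorems~\ref{thm:lift} and~\ref{thm:general} allow an arbitrary matrix
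$N$. Theorem~\ref{thm:classification} also holds for arbitrary $N$ if
shapes are defined by invertible \emph{linear} maps. To see this, add the
zero selection to the selections $\sigma_v$ on the left-hand side of
\eqref{eq:barycentric}. A cell is now rigid if the origin has constant
barycentric coordinates as well, and Step~1 carries over. In Step~2,
$z^j(0)$ is then a fixed linear combination of the $z^{j,v}$, so
$t=Nz(0)$ is expressed by implications. In Step~3, the origin is mapped to
the zero selection, so $r$ is preserved. Step~4 is unchanged.

In Step~5, it may now be the origin whose barycentric coordinate varies,
and we must be able to prescribe $y(0)=a'$. Note that $y(0)$ is linear in
$r$. Take a vertex $\bar t$ of $\Par$ and a rational $d\ne0$. Give two
additional factors the parameters $\bar t\pm(y(0)-a')d$, where constants
are supplied by a here-and-now variable fixed to $1$. Both parameters lie
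in $\Par$ if and only if $y(0)=a'$.

\subsection{Limitations}

Infeasibility of the MILPs in Theorems~\ref{thm:lift}
and~\ref{thm:general} rules out affine rules, but not all robust
solutions. Theorem~\ref{thm:lift} assumes Minkowski-linearity and does not
test it. The grid in Theorem~\ref{thm:general} has polynomial encoding
length but is too fine for floating-point solvers. We leave open whether
general families admit a matching MILP that is as simple
as~\eqref{eq:MILP}.

\end{document}
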